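\documentclass[reqno]{amsart}
\usepackage{amssymb,upgreek}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\P}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title[Estimating the spectral gap from returns]{Estimating the Spectral Gap of a
Reversible Markov Chain from its Returns to a Random Starting State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Levin and Peres showed that the spectral gap $\gamma$ of a finite reversible
Markov chain can be estimated from $\tilde O(1/(\gamma\pi_\star))$ fully
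observed steps, where $\pi_\star$ is the least stationary probability. Suppose
that we see only the times at which the chain is back at its starting state.
Benjamini, Kozma, Lov\'asz, Romik and Tardos showed that this is enough on
vertex-transitive graphs, and that it can fail on other graphs. We show that
it is enough for every irreducible reversible chain with nonnegative
eigenvalues, provided that the starting state is drawn from the stationary
distribution. For each $a>4$, order $\gamma^{-1}\pi_\star^{-a}\log(e/\gamma)$
steps give $\gamma$ to within a sufficiently large constant factor with
probability close to one. For $a=4$, no estimator achieves this. For every
$a>4$ and every approximation factor other than one critical value, we find
the optimal sum of the two worst-case error probabilities. The key step is a
delocalization theorem for the slow eigenfunctions of an arbitrary irreducible
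reversible chain.
\end{abstract}
\maketitle

\section{Introduction}

Let $\{X_k\}$ be an irreducible reversible Markov chain on a finite set
$\Omega$ with at least two elements. Write $P$ for its transition matrix, $\pi$
for its stationary distribution, and $\pi_\star=\min_x\pi(x)$. Throughout, the
eigenvalues of $P$ are assumed nonnegative, as they are for any lazy chain.
Denote the eigenvalues of $I-P$ by $0=\gamma_1<\gamma_2\le\gamma_3\le\cdots$,
so that $\gamma=\gamma_2$ is the \emph{spectral gap}. The number $3.14\ldots$
is written $\uppi$.

Hsu, Kontorovich and Szepesv\'ari \cite{HKS} asked how to estimate $\gamma$
from one trajectory when $P$ is unknown. Levin and Peres \cite{LP} proved that
$1/(\gamma\pi_\star)$ steps suffice, up to logarithmic factors; see also
\cite{HKLPSW}, and \cite{WK} for non-reversible chains. These estimators keep
watch over every state. It is natural to think that they must, since a single
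sticky state can determine the gap. How much of the trajectory does one really
need to see?

We consider an observer who sees only the set of return times
\[
  \mathcal R_t=\{k\le t : X_k=X_0\}.
\]
The closest earlier work is that of Benjamini, Kozma, Lov\'asz, Romik and
Tardos \cite{BKLRT}. For random walk on a vertex-transitive graph with $n$
vertices, they estimate $\gamma$ to within a factor $1\pm\ep$ from
$n^{O(1/\ep)}$ returns. They also exhibit rooted graphs with identical return
laws, some of which are expanders and some of which have gap tending to zero.
Thus transitivity cannot simply be dropped. (Combes and Touati \cite{CT} also
use returns, but average over many starting states. Estimation from a fixed
family of observables, with errors governed by how well the family approximates
the eigenfunctions, is analyzed in \cite{WTDDW}.)

We show that no symmetry is needed if $X_0$ has distribution $\pi$, and we find
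the exact trade-off between the exponent in the trajectory length, the accuracy
and the probability of error. The answer involves two numbers
$0\le b_2(a)<b_1(a)<1$, defined for $a\ge4$ by the elementary equations
\eqref{Eq:ST} and \eqref{Eq:bdef}. They satisfy
\begin{equation}\label{Eq:cos}
  \cos\frac{j\uppi}{a-1}\le b_j(a)\le\cos\frac{j\uppi}{a},
  \qquad\text{and}\qquad b_2(a)>0\iff a>4 .
\end{equation}

\begin{thm}\label{Thm:upper}
Fix $\delta\in(0,1)$. There is an estimator $\tilde\gamma$, depending only on
$\mathcal R_t$ and $\delta$, with the following property. For every $a>4$ and
$K>1/b_2(a)$ there is $C=C(a,K,\delta)$ such that, if $X_0\sim\pi$ and
\begin{equation}\label{Eq:t}
  t\ge C\,\frac{\log(e/\gamma)}{\gamma\,\pi_\star^{a}},
\end{equation}
then
\[
  \P(\tilde\gamma<\gamma)\le\delta
  \qquad\text{and}\qquad
  \P(\tilde\gamma>K\gamma)\le\frac1{K\,b_1(a)}+3\delta .
\]
\end{thm}

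The exponent $4$, the threshold $1/b_2(a)$ and the probability $1/(Kb_1(a))$
are all optimal.

\begin{thm}\label{Thm:lower}
Fix $a\ge4$, $K>1$, $\delta>0$ and $C>0$. There are two irreducible reversible
chains with positive eigenvalues and gaps $\gamma^{(0)},\gamma^{(1)}$, and a
time $t$ satisfying \eqref{Eq:t} for both, with the following property. If
$\P_0,\P_1$ are the laws of the two stationary chains, then every estimator
$\hat\gamma$ based on $\mathcal R_t$ satisfies
\[
  \P_0\bigl(\hat\gamma<\gamma^{(0)}\bigr)+\P_1\bigl(\hat\gamma>K\gamma^{(1)}\bigr)\ge
  \begin{cases}
    1-\delta & \text{if } Kb_2(a)<1,\\[2pt]
    \dfrac1{K\,b_1(a)}-\delta & \text{if } Kb_2(a)\ge1 .
  \end{cases}
\]
\end{thm}

For example, $1/b_2(5)\approx3.28$ and $1/b_1(5)\approx1.24$. So when $a=5$,
nothing beats guessing if $K<3.2$, while the optimal total error is about
$1.24/K$ if $K>3.3$. When $a=4$, nothing beats guessing for any fixed $K$.

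Watching a few states gives any desired accuracy and confidence. The number of
states required does not depend on the chain.

\begin{cor}\label{Cor:several}
Let $\ep,\delta\in(0,1)$. Draw $\lceil3\ep^{-1}\log(2/\delta)\rceil$ states
from $\pi$, independently of each other and of a stationary trajectory, and
record only the times of the visits to each of them. If \eqref{Eq:t} holds with
$a=1+10/\sqrt\ep$ and a suitable $C=C(\ep,\delta)$, then these data yield an
estimate lying in $[\gamma,(1+\ep)\gamma]$ with probability at least $1-\delta$.
\end{cor}

The reason that one random state suffices is a general fact about
eigenfunctions. Let $f_i$ be eigenfunctions for $\gamma_i$, orthonormal in
$\ell^2(\pi)$, and put
\[
  W_r(x)=\sum_{i\,:\,0<\gamma_i\le r\gamma}f_i(x)^2 .
\]
The function $f_2$ may vanish on nearly all of $\Omega$. If it does, however,
other slow eigenfunctions must take its place.

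\begin{thm}\label{Thm:deloc}
Let $K\ge1$ and $0<\ep\le1/4$. Outside a set of stationary measure at most
$1/K+\ep$, every state $x$ satisfies
\[
  W_{1+\ep}(x)>\frac{\ep^3\pi_\star}{500}
  \qquad\text{or}\qquad
  W_K(x)>\frac{\ep^4}{2500}.
\]
\end{thm}

In particular, the common zero set of the eigenfunctions with
$0<\gamma_i\le K\gamma$ has measure at most $1/K$. From every other starting
state, the asymptotic rate of convergence is governed by an eigenvalue
$\gamma_i$ within a factor $K$ of the gap.

We prove Theorem \ref{Thm:deloc} by comparing the chain with the chain killed
on the exceptional set. Such comparisons are classical for eigenvalues
\cite[Chapter 3]{AF}; here we need one for eigenfunctions. The estimator in
Theorem \ref{Thm:upper} is the largest gap compatible with the empirical return
probabilities. (Berg and Song \cite{BS} fit spectral measures to empirical
correlations in order to estimate asymptotic variances.) Whether a faint slow
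eigenvalue can be detected is decided by an obstacle problem for subharmonic
functions, which we solve explicitly. The two alternatives in Theorem
\ref{Thm:deloc} then give rise to $b_2$ and $b_1$. For Theorem \ref{Thm:lower}
we use the same obstacle problem through duality. Combining duality with
complex analysis to obtain matching statistical bounds is an idea we take from
\cite{PSW,PW}.

\section{Proof of Theorem \ref{Thm:deloc}}

Norms and inner products in this section are those of $\ell^2(\pi)$. Put
$L=I-P$ and $\xi=\ep/5\le1/20$. We must show that $\pi(Z)\le1/K+5\xi$, where
\[
  Z=\bigl\{x: W_{1+5\xi}(x)\le\xi^3\pi_\star/4,\ \ W_K(x)\le\xi^4/4\bigr\}.
\]
Assume that $Z$ is nonempty. Its complement $A$ is nonempty because
$\|f_2\|=1$.

The form $\langle Lu,u\rangle$ is positive definite on functions vanishing on
$Z$. Let $0<\ell_1\le\ell_2\le\cdots$ be its eigenvalues there, with
orthonormal eigenfunctions $\psi_j$. Passing from $u$ to $|u|$ does not
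increase the form, so we may take $\psi_1\ge0$. Set $c_j=\pi(\psi_j)$ and
\[
  m(y)=\sum_{j\,:\,\gamma/\ell_j\ge y}c_j^2 .
\]
Since $\one_A=\sum_jc_j\psi_j$, we have $m(y)\le\sum_jc_j^2=1-\pi(Z)$. Also
$c_1^2\ge\pi_\star$, because
$1\le c_1\|\psi_1\|_\infty\le c_1\pi_\star^{-1/2}$.

\begin{lem}\label{Lem:step}
Let $r\ge1$, and suppose that $W_r\le\sigma^2$ on $Z$. Put
$\mathcal I=\{i:0<\gamma_i\le r\gamma\}$ and $M_{ij}=\langle f_i,\psi_j\rangle$.
Then
\begin{equation}\label{Eq:HS}
  \sum_{i\in\mathcal I}\sum_j\Bigl(1-\frac{\gamma_i}{\ell_j}\Bigr)^2M_{ij}^2\le\sigma^2 .
\end{equation}
Moreover, if $y>0$ and $m(y+\xi)>0$, then
\begin{equation}\label{Eq:step}
  1-m(y)\le\frac1{ry}+\frac{4\sigma^2}{\xi^2\,m(y+\xi)} .
\end{equation}
\end{lem}

\begin{proof}
Let $Hf(x)$ be the expected value of $f$ at the first visit to $Z$, starting
from $x$. Then $LHf=0$ on $A$ and $f-Hf=0$ on $Z$. Hence
\[
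  \gamma_iM_{ij}=\langle L(f_i-Hf_i),\psi_j\rangle
  =\ell_j\langle f_i-Hf_i,\psi_j\rangle ,
\]
that is, $(1-\gamma_i/\ell_j)M_{ij}=\langle Hf_i,\psi_j\rangle$. By Jensen's
inequality, $\sum_{i\in\mathcal I}(Hf_i)^2\le HW_r\le\sigma^2$ everywhere.
Bessel's inequality now gives \eqref{Eq:HS}.

Let $\chi$ equal $0$ on $(-\infty,y]$, equal $1$ on $[y+\xi,\infty)$, and be
linear in between. The function $u=\sum_j\chi(\gamma/\ell_j)c_j\psi_j$
satisfies
\begin{equation}\label{Eq:u}
  \|u\|^2\ge m(y+\xi),\qquad \pi(u)^2\le m(y)\|u\|^2,\qquad
  \langle Lu,u\rangle\le\frac\gamma y\|u\|^2,
\end{equation}
where the middle bound is Cauchy--Schwarz. For $i\in\mathcal I$ we have
$\sum_jM_{ij}c_j=\langle f_i,\one_A\rangle=-\langle f_i,\one_Z\rangle$, so
\[
  \langle f_i,u\rangle=-\chi(\gamma/\gamma_i)\langle f_i,\one_Z\rangle
  +\sum_j\bigl[\chi(\gamma/\ell_j)-\chi(\gamma/\gamma_i)\bigr]M_{ij}c_j .
\]
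Regard the two terms as vectors indexed by $\mathcal I$. The first has
Euclidean norm at most $\pi(W_r\one_Z)^{1/2}\le\sigma$. Since
$\gamma\le\gamma_i$, the bracket is at most $\xi^{-1}|1-\gamma_i/\ell_j|$ in
absolute value, so the second has norm at most $\sigma/\xi$ by \eqref{Eq:HS}.
Expanding $u$ in the basis $\{f_i\}$, we conclude that
\[
  \|u\|^2\le\pi(u)^2+\frac{4\sigma^2}{\xi^2}+\frac{\langle Lu,u\rangle}{r\gamma}.
\]
Divide by $\|u\|^2$ and use \eqref{Eq:u}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:deloc}]
First take $r=1+5\xi$ and $\sigma^2=\xi^3\pi_\star/4$. We have
$\sum_jM_{2j}^2=\pi(f_2^2\one_A)\ge1-\sigma^2$. If $\gamma/\ell_1<1-\xi$, then
\eqref{Eq:HS} would give $\xi^2(1-\sigma^2)\le\sigma^2$, which is false. Thus
$m(1-\xi)\ge c_1^2\ge\pi_\star$, and \eqref{Eq:step} yields
\[
  1-m(1-2\xi)\le\frac1{(1+5\xi)(1-2\xi)}+\xi\le1-\xi .
\]
(Here we used $(1+5\xi)(1-2\xi)^2\ge1$, valid for $\xi\le1/16$.) So
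$m(1-2\xi)\ge\xi$. Now apply \eqref{Eq:step} with $r=K$ and $\sigma^2=\xi^4/4$:
\[
  \pi(Z)\le1-m(1-3\xi)\le\frac1{K(1-3\xi)}+\xi\le\frac1K+5\xi. \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{Thm:upper}}

Besides standard facts on subharmonic functions \cite{Ra}, we need two results
from complex analysis. The first is the one-variable case of the
Ohsawa--Takegoshi extension theorem.

\begin{thm}[\cite{OT}]\label{Thm:OT}
There is an absolute constant $C_0$ such that, for every continuous subharmonic
function $\Phi$ on the unit disc, some analytic function $F$ on the disc
satisfies $|F(0)|^2=e^{\Phi(0)}$ and $\int|F|^2e^{-\Phi}\le C_0$. The integral
is with respect to area.
\end{thm}

The second is Hardy's inequality \cite[Chapter 3]{Du}, applied to a derivative:
if $G(\lambda)=\sum_k\alpha_k\lambda^k$ is analytic in the unit disc and
$0<R<1$, then
\begin{equation}\label{Eq:Hardy}
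  \sum_{k\ge1}|\alpha_k|R^k\le\frac12\int_{|\lambda|=R}|G'(\lambda)|\,|d\lambda| .
\end{equation}

We begin with the obstacle problem. Let $\HH=\{\re s>0\}$. Given $a\ge4$, let
$\varphi\in(0,\uppi/2)$ be the solution of $(a-1)\sin\varphi=\uppi-\varphi$.
For $z\in\HH\setminus[1,\infty)$, put $v=\sqrt{z^{-2}-1}$ and
\begin{equation}\label{Eq:ST}
\begin{aligned}
  S(z)&=\frac{(\uppi-\varphi)z+\arctan(z\tan\varphi)}{\uppi},\\
  T(z)&=\frac{(a-1)\arctan v+\arctan(v\cos\varphi)}{\uppi},
\end{aligned}
\end{equation}
with principal branches. As $z$ goes from $0$ to $1$, $S$ increases from $0$ to
$1$ and $T$ decreases from $a/2$ to $0$. For $j=1,2$, define
\begin{equation}\label{Eq:bdef}
  b_j=b_j(a)=S(z_j),\qquad\text{where } z_j\in[0,1) \text{ solves } T(z_j)=j .
\end{equation}

\begin{lem}\label{Lem:h}
There is a uniformly continuous function $h\ge0$ on $\overline\HH$, subharmonic
in $\HH$, with $h(\bar s)=h(s)$ and $h(S(z))=\re T(z)$, such that
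\begin{equation}\label{Eq:obstacle}
  h\le\frac a2 \ \text{ on } \overline\HH,\qquad
  h\le\frac{a-1}2 \ \text{ on } \{\re s\ge\tfrac12\},\qquad
  h\le0 \ \text{ on } [1,\infty).
\end{equation}
Every upper semicontinuous function on $\overline\HH$ that is subharmonic in
$\HH$ and obeys the bounds \eqref{Eq:obstacle} is at most $h$.
\end{lem}

\begin{proof}
On $\HH$, the real part of $\arctan$ lies in $(0,\uppi/2)$. Its boundary value
at $\ii y$ is $0$ if $|y|<1$ and $\uppi/2$ if $|y|>1$. By the choice of
$\varphi$,
\[
  \uppi S'(z)=B(z)\sin\varphi,\quad
  \uppi T'(z)=\frac{-B(z)}{\sqrt{1-z^2}},\quad\text{where }
  B(z)=a-1+\frac{\cos\varphi}{\cos^2\varphi+z^2\sin^2\varphi}.
\]
The function $B$ has simple poles at $\pm\ii\cot\varphi$ and simple zeros at
$\pm\ii y_0$, for some $y_0>\cot\varphi$. As $y$ increases from $0$ to
$\cot\varphi$, the point $S(\ii y)$ runs up the whole positive imaginary axis.
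It then comes down the line $\re s=1/2$ to the point $S(\ii y_0)$, which lies
above the real axis, and goes back up. Thus $S$ is the Schwarz--Christoffel map
of $\HH$ onto $\HH$ with two conjugate vertical rays removed. It maps
$[1,\infty)$ onto itself. Let $\mathcal D$ be $\HH$ with all three rays
removed, and set $h=\re T\circ S^{-1}$ on $\mathcal D$.

The map $z\mapsto v$ takes $\HH\setminus[1,\infty)$ onto $\HH$, so $h$ is
harmonic and $0<h<a/2$. For $z\ge1$ we have $|v|<1$. For $z=\ii y$ we have
$|v|>1$, and $|v|\cos\varphi>1$ exactly when $|y|<\cot\varphi$. Hence $h$
extends continuously to $\overline\HH$, with value $a/2$ on the imaginary axis,
$(a-1)/2$ on the vertical rays, and $0$ on $[1,\infty)$. Its partial
derivatives at $S(z)$ are given by
\begin{equation}\label{Eq:grad}
  h_x-\ii h_y=\frac{-1}{\sin\varphi\,\sqrt{1-z^2}} .
\end{equation}
This is bounded outside any neighborhood of $s=1$, so $h$ is uniformly
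continuous. Also $h_x<0$ in $\mathcal D$, and $h_y>0$ in the upper half of
$\mathcal D$, which gives the middle bound in \eqref{Eq:obstacle}.

The left and right sides of the upper ray correspond to $z=\ii y$ with $y<y_0$
and $y>y_0$, respectively. By \eqref{Eq:grad}, $h_x$ jumps upward on crossing
either vertical ray from left to right, so $h$ is subharmonic there; the two
tips are removable. The sub-mean inequality on $[1,\infty)$ holds because
$h\ge0$. The last assertion is the maximum principle in $\mathcal D$ for
subharmonic functions that are bounded above, which requires no condition at
$\infty$.
\end{proof}

In particular, $h$ is strictly decreasing on $[0,1]$, and $h(b_j)=j$. The
function $\omega(s)=\uppi^{-1}\re\arccos s$ is harmonic in
$\HH\setminus[1,\infty)$, takes values in $[0,1/2]$, and equals $1/2$ on the
imaginary axis and $0$ on $[1,\infty)$. Lemma \ref{Lem:h} and the maximum
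principle give $(a-1)\omega\le h\le a\omega$. Together with $h(0)=a/2$, this
proves \eqref{Eq:cos}.

We now define the estimator. Suppose that $X_0=x$, and write $\P_x$ for the law
of the chain. The return probabilities are the moments of a probability measure
on $[0,1]$:
\[
  p_k:=P^k(x,x)=\int\lambda^k\,d\mu,\qquad
  \mu=\pi(x)\sum_if_i(x)^2\,\delta_{1-\gamma_i}.
\]
We estimate them as in \cite{BKLRT}. For $k\ge1$, let $\tau_{k,0}=0$, and let
$\tau_{k,m}$ be the first visit to $x$ at or after time $\tau_{k,m-1}+k$. The
events $\{\tau_{k,m}=\tau_{k,m-1}+k\}$, $m\ge1$, are independent and have
probability $p_k$. Let $\hat p_{k,m}$ be the fraction of the first $m$ that
occur. Call a probability measure $\nu$ on $[0,1]$ \emph{consistent} if
\[
  \Bigl|\hat p_{k,m}^{1/2}-\Bigl(\int\lambda^k\,d\nu\Bigr)^{1/2}\Bigr|
  \le\sqrt{\frac{\log(6k^2m^2/\delta)}m}
  \qquad\text{for all } k,m\ge1 \text{ with } \tau_{k,m}\le t .
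\]
With the convention $\sup\emptyset=0$, define
\[
  \tilde\gamma=\sup\bigl\{r\in[0,1]:\text{some consistent $\nu$ gives no mass to }(1-r,1)\bigr\}.
\]
Relative entropy dominates squared Hellinger distance, so Chernoff's bound
gives $\P_x(|\hat p_{k,m}^{1/2}-p_k^{1/2}|>y)\le2e^{-my^2}$. Summing over $k$
and $m$ shows that $\mu$ is consistent with probability at least $1-\delta$.
Therefore
\begin{equation}\label{Eq:valid}
  \P_x(\tilde\gamma<\gamma)\le\delta\qquad\text{for all $x$ and $t$.}
\end{equation}

From here on, $n$ denotes a large parameter, which plays the role of
$1/\pi_\star$.

\begin{prop}\label{Prop:detect}
Fix $a\ge4$, $K>1$, $b\in(0,1)$ and $\kappa<h(b)$. There is
$n_0=n_0(a,K,b,\kappa,\delta)$ such that, if $n\ge n_0$ and
\[
  t\ge n^a\gamma^{-1}\log(e/\gamma),\qquad \pi(x)\ge1/n,\qquad
  \pi(x)W_{Kb}(x)\ge n^{-\kappa},
\]
then $\P_x(\tilde\gamma>K\gamma)\le2\delta$.
\end{prop}

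The proof tests the spectral measure against the following function.

\begin{lem}\label{Lem:filter}
Let $\eta>0$, and let $n$ be large in terms of $a$ and $\eta$. For every
$y\in[0,1]$ there is a function $g$, analytic near $\overline\HH$ and
nonnegative on $[0,\infty)$, with $g(y)\ge n^{h(y)-\eta}$ and
\[
  |g(s)|+|g'(s)|\le n^{h(s)+\eta}\,|1+s|^{-2}\qquad\text{for all } s\in\overline\HH .
\]
\end{lem}

\begin{proof}
Choose $\rho\in(0,1/6)$ so that $h$ varies by at most $\eta/2$ between points
at distance at most $5\rho$. Let $\Phi(s)=h(s+3\rho)\log n$ on the half-plane
$\re s>-3\rho$. Transfer Theorem \ref{Thm:OT} to this half-plane by the map
$s\mapsto(s-y)/(s+y+6\rho)$, and absorb the derivative of the map into $F$.
This gives an analytic $F$ with
\[
  \int_{\re s>-3\rho}|F|^2e^{-\Phi}\le C_0,\qquad
  |F(y)|^2=\frac{e^{\Phi(y)}}{(2y+6\rho)^2}\ge\frac{n^{h(y)-\eta/2}}9 .
\]
Apply the sub-mean inequality for $|F|^2$ on discs of radius $\rho$. It shows
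that $|F(s')|^2\le C_0\rho^{-2}n^{h(s)+\eta/2}$ whenever $s\in\overline\HH$ and
$|s'-s|\le\rho$. Take $g(s)=F(s)\overline{F(\bar s)}/(1+s)^2$, and bound $g'$
by Cauchy's estimate. For large $n$, the constants are absorbed by
$n^{\eta/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:detect}]
Implied constants depend only on the fixed parameters. Put $q=\pi(x)$,
$\eta=\min\{1,(h(b)-\kappa)/7\}$, and
\[
  \ell=\lceil a\gamma^{-1}\log n\rceil,\qquad
  m=\lfloor qn^{a-\eta}\log(e/\gamma)\rfloor,\qquad
  \zeta=n^{\eta-a/2}q^{-1/2}.
\]
Note that $n^{-a/2}\le\zeta\le\sqrt q$. The mean return time to $x$ is $1/q$,
so Wald's identity gives
\[
  \E_x\tau_{\ell,m}=\frac mq\sum_{k<\ell}p_k\le m\Bigl(\ell+\frac1{q\gamma}\Bigr)
  =O(tn^{-\eta}\log n).
\]
Thus, for large $n$, with probability at least $1-2\delta$ the measure $\mu$ is
consistent and $\tau_{k,m}\le\tau_{\ell,m}\le t$ for all $k\le\ell$. We show
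that $\tilde\gamma\le K\gamma$ on this event.

Suppose not. Then $\lambda_0:=1-K\gamma>0$, and some consistent $\nu$ is
supported on $[0,\lambda_0]\cup\{1\}$. Let $p_k'$ be its moments and
$q'=\nu\{1\}$. Since $\log(6\ell^2m^2/\delta)=O(\log n\cdot\log(e/\gamma))$,
consistency gives $|\sqrt{p_k}-\sqrt{p_k'}|\le\zeta$ for $k\le\ell$, once $n$
is large. After time $\ell$, each of the two moment sequences decreases by at
most $(1-\gamma)^\ell\le n^{-a}$. Hence $|\sqrt{p_k}-\sqrt{p'_k}|\le3\zeta$ for
all $k$, and $|\sqrt q-\sqrt{q'}|\le3\zeta$. In particular,
$\sqrt{p_k'}\le4\sqrt q+\lambda_0^{k/2}$. Let $\mu_0$ and $\nu_0$ be $\mu$ and
$\nu$ with their atoms at $1$ removed. For all $k\ge0$,
\begin{equation}\label{Eq:moments}
  \Bigl|\int\lambda^k\,d(\mu_0-\nu_0)\Bigr|
  =O\bigl(\zeta\sqrt q+\zeta\lambda_0^{k/2}\bigr)
  =O\bigl(n^{\eta-a/2}+n^{\eta-(a-1)/2}\lambda_0^{k/2}\bigr).
\end{equation}

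Consider the map
\[
  s(\lambda)=\frac{1+\lambda_0}{1-\lambda_0}\cdot\frac{1-\lambda}{1+\lambda}
\]
from the unit disc onto $\HH$. It sends $[0,\lambda_0]$ into $[1,\infty)$ and
$[1-Kb\gamma,1]$ into $[0,b]$. If $|\lambda|\le\sqrt{\lambda_0}$, then
$\re s(\lambda)\ge(1+\lambda_0)/(1+\sqrt{\lambda_0})^2\ge1/2$.

By hypothesis, the image of $\mu_0$ under this map gives mass at least
$n^{-\kappa}$ to $[0,b]$. It therefore gives mass at least
$\frac12n^{-\kappa-3\eta}$ to some subinterval of length at most $n^{-3\eta}$.
Apply Lemma \ref{Lem:filter} at the left endpoint $y$ of this subinterval.
Since $h$ is decreasing, throughout the subinterval we have
$g\ge n^{h(y)-\eta}-n^{h(y)-2\eta}\ge\frac12n^{h(b)-\eta}$. Writing
$G(\lambda)=g(s(\lambda))=\sum_k\alpha_k\lambda^k$, we get
\begin{equation}\label{Eq:signal}
  \int G\,d\mu_0\ge\tfrac14n^{h(b)-\kappa-4\eta}\ge\tfrac14n^{3\eta},
  \qquad \int G\,d\nu_0\le n^\eta .
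\end{equation}

For any circle $\Gamma\subset\HH$ we have $\int_\Gamma|1+s|^{-2}|ds|\le\uppi$,
since $s\mapsto1/(1+s)$ maps $\Gamma$ to a circle of diameter at most $1$. Also
$|\alpha_0|\le n^\eta$. Use \eqref{Eq:Hardy} and \eqref{Eq:obstacle}, first
with $R\uparrow1$ and then with $R=\sqrt{\lambda_0}$, to obtain
\[
  \sum_k|\alpha_k|\le3n^{a/2+\eta},\qquad
  \sum_k|\alpha_k|\lambda_0^{k/2}\le3n^{(a-1)/2+\eta}.
\]
By \eqref{Eq:moments}, $\int G\,d(\mu_0-\nu_0)=O(n^{2\eta})$. This contradicts
\eqref{Eq:signal} for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:upper}]
The first bound is \eqref{Eq:valid}. Choose $\ep\in(0,1/4]$ and
$b\in(1/K,b_1)$ so that
\[
  \frac{1+\ep}K<b_2,\qquad \frac1{Kb}+\ep\le\frac1{Kb_1}+\delta .
\]
Let $n=C^{1/a}/\pi_\star$, with $C\ge1$. Theorem \ref{Thm:deloc}, with $Kb$ in
place of $K$, provides a set $Z$ with $\pi(Z)\le1/(Kb_1)+\delta$ such that
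every $x\notin Z$ satisfies
\[
  \pi(x)W_{1+\ep}(x)\ge\frac{\ep^3}{500}\,n^{-2}
  \qquad\text{or}\qquad
  \pi(x)W_{Kb}(x)\ge\frac{\ep^4}{2500}\,n^{-1}.
\]
Now $h((1+\ep)/K)>2$ and $h(b)>1$. So if $C$ is large enough, Proposition
\ref{Prop:detect} applies in either case, and
\begin{equation}\label{Eq:goodx}
  \P_x(\tilde\gamma>K\gamma)\le2\delta\qquad\text{for all } x\notin Z .
\end{equation}
Average over $x\sim\pi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:several}]
Let $k$ be the number of sampled states and $K=1+\ep$. By \eqref{Eq:cos},
$b_1>b_2\ge1-\ep/5$, so $Kb_1>Kb_2\ge1+3\ep/5$. Run the preceding proof with a
confidence parameter $\delta'\le\delta/(8k)$ so small that
$\pi(Z)\le(1+\ep/2)^{-1}\le e^{-\ep/3}$. Then some sampled state lies outside
$Z$, except with probability $\delta/2$.

The mean hitting time of $x$ from stationarity is
$\sum_{i\ge2}f_i(x)^2/\gamma_i\le1/(\gamma\pi_\star)$. So for large $C$, each
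sampled state is visited by time $t/2$, except with probability $\delta'$.
Compute $\tilde\gamma$ for each sampled state from the $\lfloor t/2\rfloor$
steps following its first visit, and output the minimum. By \eqref{Eq:valid}
and \eqref{Eq:goodx}, the probability of failure is at most
$\delta/2+4k\delta'\le\delta$.
\end{proof}

\begin{rmk}
For a transitive chain on $n$ states, $W_1$ is constant and hence at least $1$.
Proposition \ref{Prop:detect} then applies at every state as soon as
$Kb_1(a)>1$. By \eqref{Eq:cos}, this lowers the exponent $O(1/\ep)$ of
\cite{BKLRT} to $O(1/\sqrt\ep)$.
\end{rmk}

\section{Proof of Theorem \ref{Thm:lower}}

We work in continuous time until the last step. First we build two stars whose
centers have nearly the same return process, although one star has an extra
slow mode. Then we build two chains in which many states have exactly these
return processes.

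Fix $j$, $b$ and $p$ as follows.
\begin{itemize}
\item If $Kb_2<1$, let $j=2$, $p=1$ and $b\in(b_2,1/K)$.
\item If $Kb_2\ge1$, let $j=1$, and choose $b\in(b_1,1)$ and $p\in(0,1)$ with
  $1/(Kb_1)-\delta<p<1/(Kb)$.
\end{itemize}
In both cases $h(b)<j$ and $Kpb<1$. Fix $r$ with $\max\{b,Kpb\}<r<1$. Fix also
$0<\rho<\min\{b,1/2\}$ and $0<\eta<1/10$ with
\begin{equation}\label{Eq:slack}
  h(b-\rho)+15\eta<j .
\end{equation}
All asymptotic notation refers to $n\to\infty$. Put
\[
  M=n^{1-5\eta},\qquad
  \alpha=\begin{cases}(1-p)/(pM)&\text{if } j=1,\\ M^{-2}&\text{if } j=2,\end{cases}
  \qquad c=(r-b)^2\alpha=O(n^{10\eta-j}).
\]
For functions on $(0,\infty)$, use the Hilbert norm
\[
  \|F\|_w^2=\int_0^\infty\frac{|F(u)|^2}{w(u)}\,du,\qquad
  w(u)=e^{-u}+n^{-1}e^{-\rho u}.
\]
The next lemma says that the slow exponential $ce^{-bu}$ can be imitated by
fast ones.

\begin{lem}\label{Lem:mask}
Let $s_i=(1+n^{-\eta})^i$ and $D=n^{(1-a)/2-5\eta}$. For large $n$, there are
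$J=O(n^\eta\log n)$ and real numbers $d_0,\dots,d_J$ with
$\sum_i|d_i|=O(n^{-\eta})$ and
\[
  \Bigl\|ce^{-bu}-\sum_{i=0}^Jd_ie^{-s_iu}\Bigr\|_w\le4D .
\]
\end{lem}

\begin{proof}
Direct integration gives
\begin{equation}\label{Eq:expnorm}
  \|e^{-su}\|_w^2\le\frac n\rho\ \text{ if }\re s\ge\rho,\qquad
  \|e^{-su}\|_w^2\le\frac1{2\re s-1}\ \text{ if }\re s>\frac12 .
\end{equation}
Let $\mathcal C$ be the convex set of finite real combinations of the functions
$e^{-su}$, $s\ge1$, whose coefficients have absolute sum at most $n^{-\eta}$.
We claim that $ce^{-bu}$ is within distance $D$ of $\mathcal C$. If not, the
separation theorem gives a real function $\psi$ with $\int\psi^2w=1$ whose
Laplace transform $g(s)=\int_0^\infty\psi(u)e^{-su}\,du$ satisfies
\[
  c\,g(b)>D+n^{-\eta}\sup_{s\ge1}|g(s)| .
\]
The function $g$ is analytic for $\re s>\rho/2$, and $|g(s)|\le\|e^{-su}\|_w$.
By \eqref{Eq:expnorm} and the last display, the subharmonic function
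\[
  s\longmapsto\frac1{\log n}\,\log\frac{\rho^{1/2}n^{-5\eta}\,|g(s+\rho)|}{c\,g(b)}
\]
obeys the three bounds \eqref{Eq:obstacle}. By Lemma \ref{Lem:h} it is at most
$h$. At $s=b-\rho$ this says that $1/c\le\rho^{-1/2}n^{5\eta+h(b-\rho)}$, which
contradicts \eqref{Eq:slack} for large $n$.

Take an element of $\mathcal C$ within $2D$ of $ce^{-bu}$. By
\eqref{Eq:expnorm}, deleting its terms with $s>n^{2a}$ changes it by at most
$n^{-a}\le D$. Let $d=\lceil2a/\eta\rceil$. For each remaining
$s\in[s_i,s_{i+1})$, replace $e^{-su}$ by its Lagrange interpolant, in the
variable $s$, at the nodes $s_i,\dots,s_{i+d-1}$. The interpolation
coefficients are $O(1)$, and the error is
\[
  O\bigl((n^{-\eta}s_iu)^de^{-s_iu}\bigr)=O\bigl(n^{-2a}e^{-u/2}\bigr).
\]
By \eqref{Eq:expnorm}, the total change has norm $O(n^{1/2-2a})$, which is at
most $D$ for large $n$.
\end{proof}

A \emph{star} has a center of mass $1$ and leaves with masses $m_k$ and
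distinct rates $\theta_k$. It jumps from leaf $k$ to the center at rate
$\theta_k$, and from the center to leaf $k$ at rate $m_k\theta_k$. It is
reversible with respect to the masses. Define Stars $0$ and $1$ by the
following leaves.
\begin{itemize}
\item Each star has a leaf of mass $M$ and rate $r/M$.
\item Star $1$ alone has a leaf of mass $c/b^2$ and rate $b$.
\item For $0\le i\le J$, each star has a \emph{fast} leaf of rate $s_i$. Its
  mass is $n^{-2\eta}+d_i^+/s_i^2$ in Star $0$, and $n^{-2\eta}+d_i^-/s_i^2$ in
  Star $1$.
\end{itemize}
The fast leaves have total mass $o(1)$. For either star, write the probability
of being at the center at time $u$, starting there, as
\begin{equation}\label{Eq:starret}
  \sum_{i=0}^N\beta_ie^{-\sigma_iu},\qquad 0=\sigma_0<\sigma_1<\dots<\sigma_N .
\end{equation}

\begin{lem}\label{Lem:star}
Let $i_*=1$ for Star $0$ and $i_*=2$ for Star $1$.
\begin{enumerate}
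\item[(i)] In both stars, $\beta_0\sim1/M$, $\sigma_{i_*}\to r$,
  $\beta_{i_*}\to1$, and $1/\beta_i=O(n^{4\eta})$ uniformly in $i>i_*$. In
  Star $1$, $\sigma_1\to b$ and $\beta_1\sim\alpha$.
\item[(ii)] Start each star at its center, and record the set of times in
  $[0,2n^{a+\eta}]$ spent there. The two laws are at total variation distance
  $o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The total mass is $M+O(1)$, which gives $\beta_0$. An eigenfunction with
decay rate $\sigma>0$ and value $1$ at the center has value
$z_k=\theta_k/(\theta_k-\sigma)$ at leaf $k$. The eigenvalue equation at the
center and the corresponding coefficient in \eqref{Eq:starret} are
\begin{equation}\label{Eq:secular}
  \Theta(\sigma):=1+\sum_km_kz_k=0,\qquad \frac1\beta=1+\sum_km_kz_k^2 .
\end{equation}
The function $\Theta$ increases between its poles. It has one zero between
consecutive poles and one after the last, and these account for all the nonzero
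eigenvalues. Moreover, $\Theta(\sigma)\to1-r/\sigma$ locally uniformly on
$(0,1)\setminus\{b\}$. Hence $\sigma_{i_*}\to r$, and \eqref{Eq:secular} gives
$\beta_{i_*}\to1$.

In Star $1$, the limit of $\Theta$ is negative on $(0,b)$, while
$\Theta(b-)=+\infty$. So $\sigma_1\to b$. At $\sigma_1$, the leaf of rate $b$
has $m_kz_k\to r/b-1$, and therefore $m_kz_k^2\sim1/\alpha$. The other leaves
contribute $o(1)$ to $1/\beta_1$.

Finally, let $\sigma=\sigma_i$ with $i>i_*$, so that $\sigma>1$. The leaves
that are not fast contribute $O(1)$ to both sums in \eqref{Eq:secular}. By the
spacing of the rates, $|z_k|\le4n^\eta$ for all fast leaves but at most one.
For that one, $\Theta(\sigma)=0$ gives $m_k|z_k|=O(n^\eta)$, whence
$m_kz_k^2=O(n^{4\eta})$. Thus $1/\beta_i=O(n^{4\eta})$.

(ii) Index the excursions from the center by the time spent at the center.
Together with their durations, they form a Poisson process of intensity
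$d\ell\,F(u)\,du$, where $F(u)=\sum_km_k\theta_k^2e^{-\theta_ku}$. For our two
stars and large $n$,
\[
  F_1(u)-F_0(u)=ce^{-bu}-\sum_id_ie^{-s_iu},\qquad F_0\ge n^{-2\eta}w .
\]
Let $\Lambda=n^{a-1+7\eta}$. By Lemma \ref{Lem:mask}, the relative entropy of
the two Poisson processes, restricted to $\ell\le\Lambda$, is at most
\[
  \Lambda\int_0^\infty\frac{(F_1-F_0)^2}{F_0}\,du\le16\Lambda n^{2\eta}D^2=16n^{-\eta}.
\]
By (i), the expected time spent at the center up to time $2n^{a+\eta}$ is at
most $2\beta_0n^{a+\eta}+1/\sigma_1=o(\Lambda)$. So with probability $1-o(1)$
the record is determined by the restricted Poisson process. Apply Pinsker's
inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:lower}]
We use hierarchical generators, a standard construction (see \cite{BGPW}). Let
$\mathcal P_0,\dots,\mathcal P_N$ be successively finer partitions of a finite
probability space $(\Omega,\pi)$, running from the trivial partition to the
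partition into points. Let $E_i$ be conditional expectation given
$\mathcal P_i$. Then
\[
  Q=\sum_{i=1}^N(\sigma_i-\sigma_{i-1})(E_{i-1}-I)=-\sum_{i=1}^N\sigma_i(E_i-E_{i-1})
\]
generates an irreducible chain, reversible with respect to $\pi$. The operators
$E_i-E_{i-1}$ are its spectral projections. So if $B_i$ is the block of
$\mathcal P_i$ containing $x$, then
\[
  e^{uQ}(x,x)=\pi(x)+\sum_{i=1}^N
  \Bigl(\frac{\pi(x)}{\pi(B_i)}-\frac{\pi(x)}{\pi(B_{i-1})}\Bigr)e^{-\sigma_iu}.
\]
This equals \eqref{Eq:starret} provided that
\begin{equation}\label{Eq:blocks}
  \pi(B_i)=V_i:=\frac{\beta_0}{\beta_0+\dots+\beta_i}\qquad\text{for } 0\le i\le N .
\end{equation}

Take the $\sigma_i$ and $\beta_i$ from one of the two stars. A \emph{cluster}
consists of a \emph{core} state of mass $\beta_0$ and, for each $i>i_*$, a
state labelled $i$ of mass $V_{i-1}-V_i\ge\beta_0\beta_i$. Its total mass is
$V_{i_*}\sim\beta_0$. Form a set $U$ of mass $V_{i_*-1}$ from copies of the
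cluster and one spare state, whose mass lies in $[V_{i_*},2V_{i_*})$. For Star
$0$, the set $U$ has mass $1$, and we take $\Omega=U$. For Star $1$, add one
state $y$ of mass $1-V_1$, and let $\mathcal P_1=\{U,\{y\}\}$. By Lemma
\ref{Lem:star}, in this case $V_1\to p$, and $1-V_1\sim1/M$ if $j=2$.

In both cases, let $\mathcal P_{i_*}$ consist of the clusters and the remaining
single states. For $i>i_*$, obtain $\mathcal P_i$ from $\mathcal P_{i-1}$ by
detaching the state labelled $i$ from each cluster. Every core then satisfies
\eqref{Eq:blocks}, and the spectral gap of $Q$ is $\sigma_1$.

For Star $0$, call this generator $Q_0$. Its gap tends to $r$. For Star $1$, we
make one further change. Split $y$ into two states $y',y''$ of equal mass, with
no jumps between them. Each is entered at half the rates of $y$, and has the
same rates into $U$ as $y$. Call the resulting generator $Q_1$. The splitting
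does not affect the returns to a core. It adds the eigenfunction
$\one_{y'}-\one_{y''}$, whose decay rate is the exit rate $\sigma_1V_1$ of $y$.
Thus the gap of $Q_1$ tends to $pb$.

Our two transition matrices are $e^{Q_0/n}$ and $e^{Q_1/n}$. They are
irreducible and reversible, with positive eigenvalues, and
\[
  \gamma^{(0)}\sim r/n,\qquad\gamma^{(1)}\sim pb/n .
\]
Hence $K\gamma^{(1)}<\gamma^{(0)}$ for large $n$. By Lemma \ref{Lem:star}(i),
both chains have $1/\pi_\star=O(Mn^{4\eta})=o(n)$. So
$t=\lceil n^{a+1+\eta}\rceil$ satisfies \eqref{Eq:t} for both, once $n$ is
large.

The cores have total mass $1-o(1)$ in chain $0$ and $p+o(1)$ in chain $1$. By
the Markov property, the return probabilities of a state determine the law of
its return times. So, given that $X_0$ is a core, $\mathcal R_t$ is distributed
as the record in Lemma \ref{Lem:star}(ii), sampled at the times
$0,1/n,\dots,t/n$. The two conditional laws are therefore at total variation
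distance $o(1)$. Since every value of $\hat\gamma$ is either below
$\gamma^{(0)}$ or above $K\gamma^{(1)}$,
\[
  \P_0\bigl(\hat\gamma<\gamma^{(0)}\bigr)+\P_1\bigl(\hat\gamma>K\gamma^{(1)}\bigr)\ge p-o(1),
\]
uniformly over estimators. The theorem follows from the choice of $p$.
\end{proof}

\begin{rmk}
The chains just constructed are weighted and have non-uniform stationary
distributions. We do not claim that the exponents of Theorem \ref{Thm:upper}
are optimal within smaller classes, such as simple random walks on graphs or
transitive chains, or when several states are watched at once.
\end{rmk}

\end{document}
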